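# Fast Oracle Inequalities for Covariance-engaged Classification of Dependent Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In set classification, one label is predicted for a whole collection of observations. For $N$ training sets of high-dimensional Gaussian time series, Ren, Jung and Qiao (2022) proved an oracle inequality whose excess risk decays as $N^{-1/2}$. Under dependence their oracle is not the Bayes rule, so the usual margin argument cannot accelerate this rate. We show that the rate $N^{-1}$ is nevertheless attainable, up to logarithms, against the same oracle and under weaker assumptions. The new classifier corrects a linear programming pilot by using random linear combinations of training sets. The result covers short-range, long-range and nonstationary dependence, and a minimax lower bound matches it up to a factor $\log^3N$. Under an additional regularity condition, a one-step version attains the fast rate in polynomial time.

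*Key words and phrases:* Excess risk, long-range dependence, minimax rate, quadratic discriminant analysis, set classification.

## 1. Introduction

Many classification problems attach a label to an object that is measured repeatedly. A tissue sample contains many nuclei, and a brain scan consists of many consecutive images. Predicting one label from all the measurements is called set classification (Ning and Karypis, 2009; Jung and Qiao, 2014). Measurements of one object are often dependent.

Ren, Jung and Qiao (2022), hereafter RJQ, developed a Gaussian theory for this problem. Their CLIPS classifier uses the mean and covariance of a set through a discriminant with $s$ nonzero coefficients. Their main result is an oracle inequality: Theorem 6 of the paper treats independent observations, and Theorem 4 of its supplement treats time series. Let $p$ be the dimension, $m_0$ the mean set size, and $d$ a bound on the density of the oracle score near zero. Under short-range dependence, their bound on the excess risk is at best of order
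$$d\,s\sqrt{\frac{\log p}{Nm_0}},\tag{1.1}$$
and it deteriorates under long-range dependence.

Faster rates are known for single observations. Improving on Jiang, Wang and Leng (2018), Cai and Zhang (2021) obtained the rate $s\log p\log^2N/N$ for sparse quadratic discriminant analysis. Such results use a margin argument (Mammen and Tsybakov, 1999), which relies on the target being the Bayes rule. For dependent sets the oracle of RJQ is not the Bayes rule, and an error in its coefficients can cost a first-order amount of risk. Section 2 gives an example.

In this work we replace (1.1) by
$$d\,\frac{s\log p}{Nm_*}\,\log^3N.\tag{1.2}$$
Here $m_*$ is an effective set size, equal to $m_0$ under short-range dependence. We need only $N\gtrsim s\log p$ sets, whereas the conditions of RJQ force $N\gtrsim m_0s^2\log p$. We also drop their norm bounds on the individual means and their $\ell_1$ bounds on the individual precision matrices. The serial dependence is neither assumed sparse nor estimated.

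The idea is to estimate the first-order change in risk and then compensate for it. Two nearby classifiers disagree on an event of small probability $\alpha$. Counting training sets estimates $\alpha$ with error $\sqrt{\alpha/N}$. For Gaussian data, counting random linear combinations of training sets reduces the error to about $\alpha/\sqrt N$, in any dimension.

Several ingredients come from earlier work. The pilot combines the linear programs of Cai and Liu (2011), Zhao, Cai and Li (2014) and Cai and Zhang (2021) with the logistic intercept of RJQ. Rotating Gaussian samples is classical (see Langsrud, 2005), and Klartag and Regev (2011) used hypercontractivity to show that random subspaces sample small sets accurately. Chaining bounds on risk differences appears in Audibert and Bousquet (2007) and Catoni (2007). We also use the median of means (Nemirovsky and Yudin, 1983) and Maurey's approximation argument (Pisier, 1981).

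Section 2 describes the model, Section 3 the classifiers, and Section 4 their properties. Sections 5 and 6 contain the proofs.

## 2. Set Classification under Dependence

The training pairs $(\mathcal X_i,\mathcal Y_i)$, $i\le N$, and the test pair are independent copies of $(\mathcal X,\mathcal Y)$. The label $\mathcal Y\in\{1,2\}$ has probabilities $\pi_1,\pi_2$. It is independent of the set size $M$, which has distribution $p_M$ and mean $m_0$.

Given $\mathcal Y=k$ and $M=m$, the set $\mathcal X=(X_1,\dots,X_m)$ consists of the first $m$ terms of a Gaussian sequence whose law depends only on $k$. Each term has law $N(\mu_k,\Sigma_k)$ in $\mathbb R^p$, with $p\ge2$. Subscripts $k,m$ indicate this conditional law. Let $\Gamma_{k,m}$ be the $mp\times mp$ covariance matrix of $\mathcal X$, and let $\Gamma^{(a)}_{k,m}$ be that of the coordinate series $(X_{1a},\dots,X_{ma})$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for entrywise norms.

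### 2.1 The Covariance-engaged Oracle

A score $g$ defines the classifier $\phi_g=2-1\{g>0\}$. Its risk is $R(g)$, and its risk given $M=m$ is $R_m(g)$. For an estimated score, these risks are conditional on the training data and any auxiliary randomness.

Put $\nabla=\Sigma_2^{-1}-\Sigma_1^{-1}$, $\beta=\Sigma_1^{-1}\mu_1-\Sigma_2^{-1}\mu_2$, $\delta=\mu_2-\mu_1$ and $\Lambda(x)=(1+e^{-x})^{-1}$. The oracle (S1.4) of RJQ has score
$$g^*(\mathcal X)=\frac{\log(\pi_1/\pi_2)}{M}+\beta_{0,TS}+\beta^T\bar X+\frac1{2M}\sum_{j=1}^MX_j^T\nabla X_j$$
and risk $R_{B,TS}=R(g^*)$. The intercept minimizes the population logistic loss, so it is determined by
$$\mathbb E\big[M\{\Lambda(Mg^*)-1(\mathcal Y=1)\}\big]=0.\tag{2.1}$$

To see why dependence matters, take $p=2$, $\pi_1=\pi_2$, $M=m\ge2$ and
$$X_j=\pm m^{-1/2}(1,a)^T+\big(\varepsilon_{j1},\ (\varepsilon_{j2}-\varepsilon_{j-1,1})/\sqrt2\big)^T .$$
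The sign is determined by the class, and the $\varepsilon$'s are independent standard normal. Then $\Sigma_1=\Sigma_2=I$, and the oracle uses the sign of $\bar X_1+a\bar X_2$. Its risk is
$$\Phi\Big(-\frac{1+a^2}{\{1+a^2-\sqrt2a(1-1/m)\}^{1/2}}\Big)\le\Phi(-1)-ca$$
for small $a>0$. Every rule that ignores the second coordinate has risk at least $\Phi(-1)$. Thus setting a coefficient of size $a$ to zero costs order $a$, rather than $a^2$.

### 2.2 Conditions

The first three conditions are those of RJQ.

**Condition 1.** The eigenvalues of $\Sigma_1$ and $\Sigma_2$ lie in $[C_e^{-1},C_e]$.

**Condition 2.** $c_mm_0\le M\le C_mm_0$.

**Condition 3.** $\min(\pi_1,\pi_2)\ge C_\pi>0$.

**Condition 4.** For some $m_*\in[1,m_0]$, we have $\|\Gamma^{(a)}_{k,m}\|\le C_vm/m_*$ for all $k$, all $a$ and all possible sizes $m$.

**Condition 5.** $\mathbb E|\Lambda(Mg^*)-1(\mathcal Y=1)|\ge c_R>0$.

**Remark 1.** RJQ consider linear processes $X_j=\mu_k+\sum_{t\ge0}A_{kt}\varepsilon_{j-t}$ in which every row of $A_{kt}$ has norm $O\{(1+t)^{-\nu}\}$. By Lemma 9 and (S3.50) of their supplement, the absolute row sums of $\Gamma^{(a)}_{k,m}$ are $O(1)$, $O\{\log^2(em)\}$ or $O(m^{2-2\nu})$ in the three cases below. Condition 4 therefore holds with
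$$m_*=\begin{cases}m_0,&\nu>1,\\ \max\{1,m_0/\log^2(em_0)\},&\nu=1,\\ m_0^{2\nu-1},&1/2<\nu<1.\end{cases}$$
It holds with $m_*=1$ under arbitrary Gaussian dependence.

**Remark 2.** RJQ assume strong convexity at the oracle, that is, $\mathbb E\Lambda'(Mg^*)\ge C_{\log}>0$. This implies Condition 5, because $\Lambda'=\Lambda(1-\Lambda)$. Condition 5 also holds whenever $R_{B,TS}\ge2c_R$.

## 3. Methodologies

Fix $L\ge1$ and put
$$\xi=\sqrt{\log p/N},\qquad v=m_*^{-1/2},\qquad\lambda=\xi v,\qquad\ell=L\log N,\qquad\tau=e^{-\ell}=N^{-L}.$$
The constants $C_1,\dots,C_5$ and $C_0$ are chosen sufficiently large, in that order. They and the generic constants $c,C>0$ depend only on $L$ and the constants in the assumptions. Divide the training sets into three batches of size $\lfloor N/3\rfloor$. If a quantity below is undefined, the output is arbitrary.

### 3.1 A Pilot via Linear Programming

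In the first batch, let $\hat\pi_k$ be the proportion of class $k$. Let $\hat\mu_k$ and $\hat\Sigma_k$ be the averages, over the sets of that class, of $\bar X_i$ and $M_i^{-1}\sum_j(X_{ij}-\hat\mu_k)(X_{ij}-\hat\mu_k)^T$. Put $\hat\delta=\hat\mu_2-\hat\mu_1$ and solve
$$\begin{aligned}\hat\nabla&\in\arg\min\{\|H\|_1:H=H^T,\ \|\hat\Sigma_1H\hat\Sigma_2-\hat\Sigma_1+\hat\Sigma_2\|_\infty\le C_1\lambda\},\\ \hat\gamma&\in\arg\min\{\|u\|_1:\|\hat\Sigma_2u+\hat\delta\|_\infty\le C_1\lambda\}.\end{aligned}\tag{3.1}$$
Define the features
$$T(\mathcal X)=\Big(\bar X-\hat\mu_1,\ \tfrac12\operatorname{vec}\Big\{\frac1M\sum_j(X_j-\hat\mu_1)(X_j-\hat\mu_1)^T-\hat\Sigma_1\Big\}\Big).$$
Then $g^*=\log(\pi_1/\pi_2)/M+b^*+\theta^TT$, where $\theta=(\beta+\nabla\hat\mu_1,\operatorname{vec}\nabla)$ and $b^*$ does not depend on $\mathcal X$. With $\hat\theta=(\hat\gamma,\operatorname{vec}\hat\nabla)$, the pilot score is
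$$g_0=\log(\hat\pi_1/\hat\pi_2)/M+\hat b+\hat\theta^TT,$$
where $\hat b$ solves the empirical version of (2.1) on the second batch.

The corrections are built from standardized features. Set
$$\hat\zeta=\big(\hat\delta,\tfrac12\operatorname{vec}(\hat\Sigma_2-\hat\Sigma_1+\hat\delta\hat\delta^T)\big),\qquad w_a=v+|\hat\zeta_a|,\qquad A_a=T_a/w_a,$$
for $1\le a\le p^2+p$. Let $A_0$ be the constant function $\ell$, and let $\mathcal A=\{0,\pm A_0,\pm A_1,\dots\}$.

### 3.2 Estimating Small Probabilities

The remaining steps are carried out for the size $m$ of the test set. Keep the sets of the third batch with $M_i\ge m$, and truncate them to their first $m$ terms. Let $n=n(m)$ be the smaller of the two resulting class counts. For an integer $u\ge\log p$, put
$$\eta(u)=C_2\ell\sqrt{u/n},$$
with $\eta(u)=\infty$ if $n=0$. The following estimator is used only when $\eta(u)\le1/2$.

Let $r=\lceil\ell^2\rceil+1$. In each class, form $8u$ groups, each containing $\lfloor n/(8ur)\rfloor$ blocks of $r$ sets, with all blocks disjoint. From each block $\mathcal X_1,\dots,\mathcal X_r$, generate $\lceil1/\tau\rceil$ synthetic sets
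$$\sum_{i=1}^ry_i\mathcal X_i,\qquad y=r^{-1}\mathbf 1+(1-r^{-1})^{1/2}o.\tag{3.2}$$
Each time, $o$ is drawn independently and uniformly from the unit sphere of $\mathbf 1^\perp\subset\mathbb R^r$. Since $\sum y_i=\sum y_i^2=1$, a synthetic set has exactly the distribution of its class.

For an event $E\subset\mathbb R^{mp}\times\{1,2\}$, let $E_k$ be its section at label $k$. In each group of class $k$, compute the fraction of synthetic sets in $E_k$, and let $\hat\alpha_k$ be the median of these fractions. Define
$$\hat P_u(E)=\hat\pi_1\hat\alpha_1+\hat\pi_2\hat\alpha_2 .$$
This estimates $P_m(E)$, the probability of $E$ given $M=m$.

### 3.3 Correcting the Pilot

Let $\mathcal G_0=\{g_0\}$ and, for $j\ge1$, let
$$\mathcal G_j=\Big\{g_0+C_3t\lambda v\,2^{-j}\sum_{i=1}^{2^j}B_i:\ B_i\in\mathcal A,\ t\in\{1,\dots,2p^2\}\Big\}.$$
Put $u_j=\lceil(2L+10)2^j\log p\rceil$ and $\eta_j=\eta(u_j)$. Let $J$ be the largest $j\ge1$ with $\eta_j\le1/2$, or zero if there is none. Write $\mathcal E_g$ for the event that $\phi_g$ errs. For $1\le j\le J$, give the step from $g\in\mathcal G_{j-1}$ to $g'\in\mathcal G_j$ the weight
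$$W_j(g,g')=\frac{\hat P_{u_j}(\mathcal E_{g'}\setminus\mathcal E_g)+\tau}{1-\eta_j}-\frac{\hat P_{u_j}(\mathcal E_g\setminus\mathcal E_{g'})+\tau}{1+\eta_j}.$$
Among all paths from $g_0$ with between $0$ and $J$ steps, choose one of least total weight. Its endpoint $\hat g$ defines the *path classifier*. It requires neither the sparsity nor a density bound. The search is finite, but we do not claim that it is efficient.

A cheaper correction is available when a sparsity bound $s$ is known. Let $g_{[a]}=g_0+\lambda vA_a$ and
$$\hat G_a=\frac{\hat P_{u_1}(\mathcal E_{g_{[a]}}\setminus\mathcal E_{g_0})-\hat P_{u_1}(\mathcal E_{g_0}\setminus\mathcal E_{g_{[a]}})}{\lambda v},\qquad0\le a\le p^2+p.$$
Write $h=h_0+z^TT=\sum_ac_aA_a$, where $c_0=h_0/\ell$ and $c_a=w_az_a$. Let $\check h$ minimize $\sum_ac_a\hat G_a$ subject to
$$|h_0|\le C_4\ell\sqrt s\lambda v,\qquad\|z\|_1\le C_4s\lambda,\qquad\|z\|\le C_4\sqrt s\lambda.\tag{3.3}$$
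The *one-step classifier* has score $\check g=g_0+\check h$, with $\check h=0$ if $\eta_1>1/2$. It uses polynomially many synthetic sets and one additional convex program.

## 4. Theoretical Properties

In Theorems 1–4 we assume Conditions 1–5. We also assume that $\beta$ and $\nabla$ have at most $s$ nonzero entries in total, where $1\le s\le p^2+p$, and that
$$N\ge C_0\,s\log p.$$
We begin with the linear and quadratic coefficients of the pilot.

**Theorem 1.** *With probability $1-O(p^{-L})$,*
$$\|\hat\theta-\theta\|\le C\sqrt s\lambda,\qquad\|\hat\theta-\theta\|_1\le Cs\lambda.$$

The intercept has a sharper bound when Condition 4 is strengthened to
$$\|\Gamma_{k,m}\|\le Cm/m_*\quad\text{for all }k,m.\tag{4.1}$$
Put $\epsilon=\sqrt s\lambda v$ when (4.1) is assumed, and $\epsilon=s\lambda v$ otherwise.

**Theorem 2.** *With probability $1-O(p^{-L})$, we have $|\hat b-b^*|\le C\ell\epsilon$. On the same event, at every size $m$,*
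$$g^*-g_0=h_m+(\theta-\hat\theta)^TT$$
*for a constant $h_m$ with $|h_m|\le C\ell\epsilon$.*

To state the main result, put $t_N=C_5\ell s\lambda v$ and
$$d_N=\max_{k,m}\ \sup_{0<t\le t_N}t^{-1}\operatorname{pr}_{k,m}(|g^*|\le t).$$

**Theorem 3.** *With probability $1-O(p^{-L})$, the path classifier satisfies*
$$R(\hat g)\le R_{B,TS}+C\Big(d_N\,\frac{s\log p}{Nm_*}\,\log^3N+N^{-L}+p^{-L}\Big).$$

**Remark 3.** The bound of RJQ is $C(\kappa_{N,TS}d_{N,TS}+p^{-L})$, where $d_{N,TS}$ bounds the conditional densities of $g^*$ on a fixed interval $[-\delta_0,\delta_0]$. We have $d_N\le2d_{N,TS}$ if $t_N\le\delta_0$, and $d_N\le\max(2d_{N,TS},1/\delta_0)$ always. For every $\nu>1/2$, their tuning parameters give
$$\kappa_{N,TS}\gtrsim s\xi\max(m_*^{-1},m_0^{-1/2}).$$
Our corresponding factor is $s\xi^2/m_*$, apart from $\log^3N$. It is at most of order $\kappa_{N,TS}\sqrt{\log p/N}$ for every $\nu$, and at most of order $\kappa_{N,TS}\sqrt{\log p/(Nm_0)}$ for $\nu>1$. Their requirement that $m_0\kappa_{N,TS}$ be small implies our sample size condition. By Remarks 1 and 2, their hypotheses therefore imply those of Theorem 3.

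For large $m_0$, their strong convexity condition forces $d_{N,TS}\gtrsim m_0$. The quantities $1/\delta_0$ and $N^{-L}$ then do not affect the comparison. That condition also excludes long-memory problems whose score has density of order $m_*\ll m_0$. Theorem 3 covers these problems.

We turn to the one-step classifier, which needs the risk to be smooth.

**Condition 6.** For every possible $m$, we have $m\ge14$, and there is a positive definite $m\times m$ matrix $K_m$ such that
$$cK_m\otimes I_p\preceq\Gamma_{k,m}\preceq CK_m\otimes I_p,\qquad k=1,2.$$
Its decreasing eigenvalues satisfy $\kappa_1\le Cm/m_*$ and $\kappa_{14}\ge c\kappa_1$. In addition, $\operatorname{sd}_{k,m}(g^*)\ge c/m_*$.

**Theorem 4.** *If Condition 6 also holds, then with probability $1-O(p^{-L})$,*
$$R(\check g)\le R_{B,TS}+C\Big(\frac{s\log p}{N}\log^2N+p^{-L}\Big).$$

**Remark 4.** Suppose all sets have at least 14 terms. If the spectral density matrices are bounded above and below, Condition 6 holds with $K_m=I$ and $m_*=m_0$, provided $m_0(\|\delta\|^2+\|\nabla\|_F^2)\ge c$.

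It also holds when these matrices are comparable to $|\omega|^{2\nu-2}I_p$, with $1/2<\nu<1$ and $m_*=m_0^{2\nu-1}$, provided $m_*\|\delta\|^2\ge c$. Take $K_m$ to be the Toeplitz matrix of $|\omega|^{2\nu-2}$. Splitting the frequencies at $1/m$ gives $\kappa_1\lesssim m^{2-2\nu}$. A vector that is constant on each of 14 nearly equal blocks has half of its Fourier energy in $|\omega|\le C/m$. This gives $\kappa_{14}\gtrsim m^{2-2\nu}$ and $\mathbf 1^TK_m\mathbf 1\gtrsim m^{3-2\nu}$. The latter bounds the variance of the linear part of $g^*$ from below.

Finally, we show that Theorem 3 is nearly sharp. The proof is a reduction to the Fano argument for sparse linear discriminant analysis (cf. Cai and Zhang, 2019). For an integer $m_0$, let $\mathcal P(d)$ consist of the models with $M\equiv m_0$, sparsity at most $s$ and $d_N\le d$ that satisfy Conditions 1–5 with $C_e=C_v=1$, $C_\pi=1/2$ and $c_R=\Phi(-1)/2$.

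**Theorem 5.** *Let $p$ be sufficiently large, $2\le s\le\sqrt p$, $s\log p\le N$, $1\le m_*\le m_0$ and $d\ge m_*$. For every learning procedure, there is a model in $\mathcal P(d)$ under which, with probability at least $1/2$, its risk exceeds $R_{B,TS}$ by at least*
$$c\min\Big\{d\,\frac{s\log p}{Nm_*},\ \sqrt{\frac{s\log p}N}\Big\}.$$

**Remark 5.** Suppose $p^L\ge N$. Theorem 3 is then minimax optimal up to $\log^3N$ throughout the range $m_*\le d\le m_*\sqrt{N/(s\log p)}$. For $m_*=m_0$, the least favorable observations are independent, so optimality holds within the short-range model of RJQ. For $m_*<m_0$ they are equicorrelated. In that case we prove optimality under Condition 4, and make no such claim for the smaller class of linear processes. We do not know the exact logarithmic factor.

## 5. Proofs of Main Results

If $f$ is a polynomial of degree at most two in a Gaussian vector, then $\|f-\mathbb Ef\|_{L^q}\le(q-1)\operatorname{sd}(f)$ for $q\ge2$ (Janson, 1997, Chapter 5). Thus $f-\mathbb Ef$ is sub-exponential with parameter $C\operatorname{sd}(f)$, and it has bounded kurtosis. In particular,
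$$\operatorname{pr}\{|f-\mathbb Ef|>C\ell\operatorname{sd}(f)\}\le\tau,\qquad\operatorname{pr}(f\ge\mathbb Ef)\ge c.\tag{5.1}$$
We will also use $\tau\le\xi$, $m_0^{-1}\le v^2$ and $\sqrt s\,\xi\le C_0^{-1/2}$.

Put $D^2=\|\delta\|^2+\|\nabla\|_F^2$ and $\sigma=\max_{k,m}\operatorname{sd}_{k,m}(g^*)$. The numbers
$$\bar g_k=\mathbb E_{k,m}g^*-\log(\pi_1/\pi_2)/m$$
do not depend on $m$. Define
$$F_k(x)=m_0^{-1}\mathbb E\big[M\,|\Lambda\{M(g^*+x)\}-1(\mathcal Y=1)|\,1(\mathcal Y=k)\big],\qquad\Psi=F_2-F_1.$$
The function $F_1$ decreases and $F_2$ increases. In class $k$, write $U_j=X_j-\mu_k$.

**Lemma 1.** *(i) For every coordinate $a$ and vector $u$,*
$$\operatorname{sd}_{k,m}(\bar U_a)\le Cv,\qquad\operatorname{sd}_{k,m}\Big(m^{-1}\sum_jU_{ja}u^TU_j\Big)\le Cv\|u\|.$$
*Under (4.1), we also have $\operatorname{sd}_{k,m}(u^T\bar U)\le Cv\|u\|$ and $\operatorname{sd}_{k,m}(m^{-1}\sum_jU_j^THU_j)\le Cv\|H\|_F$.*

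*(ii) $F_1(0)=F_2(0)\ge c$ and $\bar g_1\ge\bar g_2$.*

*(iii) $D\le C\min(1,\sqrt sv)$ and $\sigma\le Csv^2$. Under (4.1), $D\le Cv$ and $\sigma\le Cv^2$.*

### Proof of Theorem 1

*Proof.* By Hoeffding's inequality, $|\hat\pi_k-\pi_k|\le C\xi$ with probability $1-O(p^{-L})$. Condition on labels and sizes for which this holds. Each class then has at least $cN$ sets in the first batch.

Put $e_k=\hat\mu_k-\mu_k$ and $\Delta_k=\hat\Sigma_k-\Sigma_k$. Then $\Delta_k=Q_k-e_ke_k^T$, where $Q_k$ is the class average of the independent centered matrices $M_i^{-1}\sum_jU_{ij}U_{ij}^T-\Sigma_k$. For fixed $u$, Lemma 1(i) and Bernstein's inequality give, with probability $1-O(p^{-L-1})$,
$$\|e_k\|_\infty\le C\lambda,\qquad|u^Te_k|\le C\xi\|u\|,\qquad\|\Delta_ku\|_\infty\le C\lambda\|u\|.\tag{5.2}$$
The middle bound uses $\operatorname{Var}(u^T\bar U)\le C_e\|u\|^2$. We apply (5.2) to $O(p)$ vectors. In particular, $\|\Delta_k\|_\infty\le C\lambda$.

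We first check feasibility in (3.1). Since $\Sigma_1\nabla\Sigma_2=\Sigma_1-\Sigma_2$, the residual at $\nabla$ is
$$\Delta_1\nabla\hat\Sigma_2+\Sigma_1\nabla\Delta_2-\Delta_1+\Delta_2.$$
The columns of $\nabla\hat\Sigma_2$ are independent of $\Delta_1$. Their norms are at most $\|\nabla\|(C_e+\sqrt s\|\Delta_2\|_\infty)\le C$. The rows of $\Sigma_1\nabla$ also have bounded norms. By (5.2), $\nabla$ is feasible.

The vector $\gamma=\beta+\nabla\mu_1=-\Sigma_2^{-1}\delta$ is $s$-sparse, and its norm is bounded by Lemma 1(iii). Its residual is $\Delta_2\gamma+e_2-e_1$, so it is feasible too.

Next let $K=K_0s$, for a large integer constant $K_0$. Bernstein's inequality and a net of at most $(9p)^K$ points give
$$|u^TQ_ku|\le C\sqrt K\xi\|u\|^2\quad\text{for all $K$-sparse }u,$$
with probability $1-O(p^{-L})$. For these vectors, $(u^Te_k)^2\le CK\lambda^2\|u\|^2$. If $C_0$ is large, it follows that $u^T\hat\Sigma_ku\ge\|u\|^2/(2C_e)$.

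A matrix with $K$ nonzero entries occupies at most $K$ rows and $K$ columns. Hence both $B=\hat\Sigma_2$ and $B=\hat\Sigma_2\otimes\hat\Sigma_1$ satisfy $x^TBx\ge c\|x\|^2$ for $K$-sparse $x$. Both are positive semidefinite with bounded diagonal.

We extend this bound by the transfer argument of Oliveira (2016). For any $x\neq0$, draw $K$ independent vectors. Each has the single nonzero entry $\|x\|_1\operatorname{sign}(x_a)$ at a position $a$ chosen with probability $|x_a|/\|x\|_1$. Their average $y$ is $K$-sparse with mean $x$, so
$$c\|x\|^2\le\mathbb Ey^TBy\le x^TBx+C\|x\|_1^2/K.$$

Now let $x$ be the error of either program. Minimality gives $\|x\|_1\le2\sqrt s\|x\|$, and feasibility gives $\|Bx\|_\infty\le2C_1\lambda$. For large $K_0$ we obtain $c\|x\|^2/2\le2C_1\lambda\|x\|_1$. Therefore $\|x\|\le C\sqrt s\lambda$ and $\|x\|_1\le Cs\lambda$.

Finally, the linear part of $\theta$ is $\gamma+\nabla e_1$. The vector $\nabla e_1$ is $s$-sparse with norm at most $C\sqrt s\lambda$. This proves both bounds. $\square$

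### Proof of Theorem 2

*Proof.* Fix a first batch for which the bounds of the preceding proof hold. We use two lemmas.

**Lemma 2.** *For $a\ge1$, we have $\mathbb E_{k,m}A_a^2\le C$. If $\|z\|_1\le Cs\lambda$ and $\|z\|\le C\sqrt s\lambda$, then*
$$\sum_aw_a|z_a|\le C's\lambda v,\qquad\mathbb E_{k,m}(z^TT)^2\le C'\epsilon^2.$$

**Lemma 3.** *If $|\Psi(x)|\le F_1(0)/2$, then $\Psi'(x)\ge c/(\sigma+m_0^{-1})$.*

Put $\hat Z=\log(\hat\pi_1/\hat\pi_2)/M+\hat\theta^TT$. The estimated prior term has error at most $C\xi/m_0\le C\epsilon$. By Theorem 1, Lemma 2 and (5.1), there is $x_1\le C\ell\epsilon$ such that
$$\operatorname{pr}(|\hat Z+b^*-g^*|>x_1)\le\tau.$$
Lemma 1(iii) gives $(\sigma+m_0^{-1})\xi\le C\epsilon$. Fix a large constant $K$. Since $\Psi(0)=0$ and $\xi$ is small, Lemma 3 provides $0<x_2\le C\epsilon$ with $\Psi(x_2)\ge K\xi$ and $\Psi(-x_2)\le-K\xi$.

The estimator $\hat b$ is the zero of the increasing function $\hat\Psi(b)$, defined as the second-batch average of
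$$(M/m_0)\big[\Lambda\{M(\hat Z+b)\}-1(\mathcal Y=1)\big].$$
The summands are bounded by $C_m$ in absolute value, and
$$\mathbb E\hat\Psi(b^*+x_1+x_2)\ge K\xi-C_m\tau,\qquad\mathbb E\hat\Psi(b^*-x_1-x_2)\le-K\xi+C_m\tau.$$
Hoeffding's inequality at these two points gives $|\hat b-b^*|\le x_1+x_2$ with probability $1-O(p^{-L})$. Adding the error of the prior term gives the bound on $h_m$. $\square$

### Proof of Theorem 3

*Proof.* Fix the first two batches so that all preceding bounds hold, and fix a size $m$. The key estimate is the following.

**Lemma 4.** *Condition also on the labels and sizes in the third batch. If $u\ge\log p$ and $\eta(u)\le1/2$, then each fixed event $E$ satisfies, with probability at least $1-2e^{-u}$,*
$$|\hat P_u(E)-P_m(E)|\le\eta(u)\{P_m(E)+\tau\}.$$

*Step 1: the weights bound differences in risk.* We have $|\mathcal A|\le p^4$, so $|\mathcal G_j|\le p^{6\cdot2^j}$. There are at most $p^{9\cdot2^j}$ possible steps at level $j$. By a union bound, Lemma 4 holds for all events appearing in the weights with probability $1-O(p^{-2L})$. We work on this event.

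For a step $(g,g')$, put
$$x=P_m(\mathcal E_{g'}\setminus\mathcal E_g)+\tau,\qquad y=P_m(\mathcal E_g\setminus\mathcal E_{g'})+\tau.$$
The two numerators in $W_j$ estimate $x$ and $y$ with relative error at most $\eta_j$. Also $x-y=R_m(g')-R_m(g)$. Consequently,
$$0\le W_j(g,g')-\{R_m(g')-R_m(g)\}\le4\eta_j\{P_m(\phi_g\ne\phi_{g'})+2\tau\}.\tag{5.3}$$
Sum the left inequality along the chosen path. By minimality, $R_m(\hat g)-R_m(g_0)$ is at most the total weight of any path. The empty path gives $R_m(\hat g)\le R_m(g_0)$.

*Step 2: a path toward the oracle.* Put $\rho=C_3s\lambda v$. By Theorems 1 and 2 and Lemma 2, $g^*-g_0$ belongs to $\rho\operatorname{conv}(\mathcal A)$. Every element of $\mathcal A$ is bounded by $C$ in the Hilbert seminorm
$$\|f\|_*^2=\sum_{k=1}^2\{\ell^{-2}(\mathbb E_{k,m}f)^2+\operatorname{Var}_{k,m}f\}.$$
Average $2^j$ independent random elements of $\rho\mathcal A$ with mean $g^*-g_0$. The expected squared error in this seminorm is at most $C\rho^22^{-j}$. Hence some $g_j\in\mathcal G_j$ satisfies
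$$\|g_j-g^*\|_*\le C\rho2^{-j/2}.$$
The same bound holds for $j=0$.

The rules $\phi_{g_j}$ and $\phi_{g^*}$ can disagree only if $|g^*|\le|g_j-g^*|$. By (5.1) and the definition of $d_N$,
$$P_m(\phi_{g_j}\ne\phi_{g^*})\le\alpha_j:=Cd_N\ell\rho2^{-j/2}+\tau.\tag{5.4}$$
Applying (5.3) to the path $g_0,\dots,g_J$ yields
$$R_m(\hat g)-R_m(g^*)\le\alpha_J+4\sum_{j=1}^J\eta_j(\alpha_{j-1}+\alpha_j+2\tau).$$
Suppose $n\ge1$. Then $\eta_j\asymp\ell2^{j/2}\sqrt{\log p/n}$, so $\sum_{j\le J}\eta_j\le C$ and $J\le\log_2N$. Moreover, $\eta_{J+1}>1/2$ implies $2^{-J/2}\le C\ell\sqrt{\log p/n}$. Thus
$$R_m(\hat g)-R_m(g^*)\le Cd_N\rho\,\ell^2(\log N)\min\{1,\sqrt{\log p/n}\}+C\tau.\tag{5.5}$$
The first term of the minimum comes from the empty path and (5.4) with $j=0$. It also covers $n=0$.

*Step 3: averaging over the size.* Put $q(m)=\operatorname{pr}(M\ge m)$. The two class counts that define $n(m)$ are binomial, with means at least $cNq(m)$. If $q(m)\ge C\xi^2$, Chernoff's inequality gives $n(m)\ge cNq(m)$ with probability $1-O(p^{-2L})$. If $q(m)<C\xi^2$, then $1\le C\xi/\sqrt{q(m)}$. In either case,
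$$\min\{1,\sqrt{\log p/n(m)}\}\le C\xi/\sqrt{q(m)}.\tag{5.6}$$
Furthermore,
$$\sum_m\frac{p_M(m)}{\sqrt{q(m)}}\le2\sum_m\{\sqrt{q(m)}-\sqrt{q(m+1)}\}\le2.$$

Call a size bad if (5.5) or (5.6) fails. The total $p_M$-mass of the bad sizes has expectation $O(p^{-2L})$. By Markov's inequality, it is at most $p^{-L}$ with probability $1-O(p^{-L})$. Bounding the excess risk by one at bad sizes, we obtain
$$R(\hat g)-R(g^*)\le Cd_N\rho\,\xi\,\ell^2\log N+C\tau+p^{-L}.$$
Since $\rho\xi=C_3s\log p/(Nm_*)$, the theorem follows. $\square$

### Proof of Theorem 4

*Proof.* Condition 6 implies (4.1), so $\epsilon=\sqrt s\,\xi v^2$. Fix the first two batches and the size $m$ as before.

**Lemma 5.** *Assume Condition 6. Let $g$ and $h$ be affine functions of $T$, with $\varsigma=\operatorname{sd}_{k,m}(g)>0$. The conditional density of $g$ is at most $C/\varsigma$. The probability $\operatorname{pr}_{k,m}(g\le0)$ is twice continuously differentiable in the coefficients of $g$. Its second derivative in the direction $h$ is at most $C\mathbb E_{k,m}h^2/\varsigma^2$ in absolute value.*

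By Theorems 1 and 2, $h^*=g^*-g_0$ satisfies (3.3). By Lemma 2, every $h=\sum c_aA_a$ satisfying (3.3) has
$$\sum_a|c_a|\le Cs\xi v^2,\qquad\operatorname{sd}_{k,m}(h)\le C\sqrt s\,\xi v^2,\qquad\mathbb E_{k,m}h^2\le C\ell^2s\xi^2v^4.$$
Recall that $\sqrt s\,\xi$ is small. For $0\le x\le1$, the scores $g_0+xh$ and $g_0+x\lambda vA_a$ therefore have standard deviation at least $cv^2$.

Let $G_a$ be the derivative of $R_m$ at $g_0$ in the direction $A_a$. Lemma 5 and Taylor's formula give
$$\Big|R_m(g_0+h)-R_m(g_0)-\sum_ac_aG_a\Big|\le C\ell^2s\xi^2,\tag{5.7}$$
$$\Big|\frac{R_m(g_{[a]})-R_m(g_0)}{\lambda v}-G_a\Big|\le C\ell^2\xi/v^2.$$
By the density bound and (5.1), the rules defined by $g_0$ and $g_{[a]}$ disagree with probability at most $C\ell\xi$.

Suppose $\eta_1\le1/2$, and note that $\eta_1\ge\ell\xi$. Lemma 4 and a union bound give
$$\max_a|\hat G_a-G_a|\le C\ell\eta_1/v^2$$
with probability $1-O(p^{-2L})$. Apply (5.7) to $\check h$ and $h^*$, and use the minimality of $\check h$. This yields
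$$R_m(\check g)-R_m(g^*)\le Cs\xi v^2\max_a|\hat G_a-G_a|+C\ell^2s\xi^2\le C\ell s\xi\eta_1.$$

If $\eta_1>1/2$, then $\check g=g_0$. The density bound and (5.1) show that its excess risk is at most $C\ell\sqrt s\,\xi$. In both cases the excess risk is at most
$$C\ell^2s\xi\min\{1,\sqrt{\log p/n}\}.$$
Step 3 of the preceding proof completes the argument. $\square$

### Proof of Theorem 5

*Proof.* Put $\psi=s\log p/N$ and $\Delta=\max(m_*/d,\sqrt\psi)\le1$. Let $K$ be the $m_0\times m_0$ equicorrelation matrix with row sums $m_0/m_*$. Its common correlation lies in $[0,1]$, so $\|K\|=m_0/m_*$. For an $s$-sparse vector $\vartheta$ of norm $\Delta$, take
$$\pi_1=\pi_2,\qquad\Gamma_{k,m_0}=K\otimes I_p,\qquad\mu_1=-\mu_2=\vartheta/\sqrt{m_*}.$$
The vector $Z=\sqrt{m_*}\bar X$ has law $N(\pm\vartheta,I)$. It is independent of the residuals $X_j-\bar X$, whose law depends on neither $\vartheta$ nor the label.

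By symmetry, $\beta_{0,TS}=0$. Thus $g^*=2\vartheta^TZ/m_*$ gives the Bayes rule, with risk $\Phi(-\Delta)\ge\Phi(-1)$. Also $d_N\le m_*/\Delta\le d$. The model therefore belongs to $\mathcal P(d)$.

Let $\mathbb E_0$ refer to $Z\sim N(0,I)$ with independent residuals. The excess risk of any classifier $\phi$ is
$$e^{-\Delta^2/2}\,\mathbb E_0\big[|\sinh(\vartheta^TZ)|\,1(\phi\ne\phi_{g^*})\big]\ge e^{-1/2}\,\mathbb E_0\big[|\vartheta^TZ|\,1(\phi\ne\phi_{g^*})\big].$$
Suppose $\vartheta$ and $\vartheta'$ have norm $\Delta$ and angle $a\le\pi/2$. Their Bayes rules disagree on two planar wedges of angle $a$. The middle halves of these wedges have probability $a/(2\pi)$. There, both $|\vartheta^TZ|$ and $|\vartheta'^TZ|$ are at least $\Delta\sin(a/4)$ times the planar radius. The two excess risks of $\phi$ therefore sum to at least
$$c\Delta a^2\ge c\|\vartheta-\vartheta'\|^2/\Delta.\tag{5.8}$$

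By Massart (2007, Lemma 4.10), there are at least $\exp(cs\log p)$ vectors $u\in\{0,1\}^{p-1}$ with $s-1$ ones and pairwise Hamming distances at least $(s-1)/2$. For a small constant $c'>0$, put $t^2=c'\psi$ and
$$\vartheta_u=\big(\sqrt{\Delta^2-t^2},\ tu/\sqrt{s-1}\big).$$
The pairwise squared distances lie in $[t^2/2,2t^2]$. The pairwise Kullback–Leibler divergences of the training laws are at most $Nt^2$.

By (5.8), for a small constant $c$, a classifier has excess risk below $ct^2/\Delta$ for at most one $u$. It thus defines an estimator of $u$. If $c'$ is small and $p$ is large, Fano's inequality shows that this estimator errs with probability at least $1/2$ for some $u$. Finally, $\psi/\Delta=\min(d\psi/m_*,\sqrt\psi)$. $\square$

## 6. Proofs of Supporting Lemmas

### Proof of Lemma 1

*Proof.* (i) We have $\operatorname{Var}(\bar U_a)\le\|\Gamma^{(a)}_{k,m}\|/m\le C_vv^2$. Write $(U_{ja})_j=BZ$ and $(u^TU_j)_j=B'Z$, with $Z$ standard normal. Then
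$$\operatorname{Var}(Z^TB^TB'Z)\le2\|B\|^2\|B'\|_F^2\le2C_vC_em^2v^2\|u\|^2.$$
Under (4.1), use $\operatorname{Var}(u^T\bar U)\le\|\Gamma_{k,m}\|\|u\|^2/m$. For the quadratic form we may take $H$ symmetric, and then
$$\operatorname{Var}\Big(\sum_jU_j^THU_j\Big)=2\|\Gamma_{k,m}^{1/2}(I\otimes H)\Gamma_{k,m}^{1/2}\|_F^2\le2\|\Gamma_{k,m}\|\,m\operatorname{tr}(H\Sigma_kH).$$

(ii) Equation (2.1) gives $F_1(0)=F_2(0)$, and Conditions 2 and 5 give $F_1(0)+F_2(0)\ge c_mc_R$. The difference $\bar g_1-\bar g_2$ is the symmetrized Kullback–Leibler divergence of the marginal laws. Hence
$$\bar g_1-\bar g_2=\tfrac12\operatorname{tr}(\nabla\Sigma_1\nabla\Sigma_2)+\tfrac12\delta^T(\Sigma_1^{-1}+\Sigma_2^{-1})\delta\ge cD^2.$$

(iii) In class $k$ and at size $m$, the score $g^*$ is a constant plus
$$(\beta+\nabla\mu_k)^T\bar U+\frac1{2m}\sum_jU_j^T\nabla U_j.$$
The vector $\beta+\nabla\mu_k=-\Sigma_{3-k}^{-1}\delta$ is $s$-sparse. We obtain $\sigma\le C\omega D$ for three choices of $\omega$. The triangle inequality over $j$ gives $\omega=1$. Part (i), applied entry by entry, gives $\omega=\sqrt sv$. Under (4.1), part (i) gives $\omega=v$.

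If $\bar g_1\ge K(\sigma+m_0^{-1})$, Chebyshev's inequality gives $F_1(0)\le C(K^{-2}+e^{-c_mK})$. For a large constant $K$ this contradicts (ii). The same argument bounds $-\bar g_2$. Therefore
$$cD^2\le\bar g_1-\bar g_2\le C(\omega D+m_0^{-1}).$$
Each choice of $\omega$ satisfies $m_0^{-1}\le\omega^2$. It follows that $D\le C\omega$ and $\sigma\le C\omega^2$. $\square$

### Proof of Lemma 2

*Proof.* Put $\zeta=(\delta,\frac12\operatorname{vec}(\Sigma_2-\Sigma_1+\delta\delta^T))$. Since $D\le C$, we have $\|\zeta\|\le CD$. Expand $X_j-\hat\mu_1=U_j+(\mu_k-\hat\mu_1)$, and use (5.2) and Lemma 1(i). This gives $\operatorname{sd}_{k,m}(T_a)\le Cv$ and
$$\|\mathbb E_{1,m}T\|_\infty+\|\mathbb E_{2,m}T-\zeta\|_\infty+\|\hat\zeta-\zeta\|_\infty\le C\lambda.$$
Thus $\mathbb E_{k,m}T_a^2\le Cw_a^2$. By Lemma 1(iii),
$$\sum_aw_a|z_a|\le Cv\|z\|_1+CD\|z\|\le Cs\lambda v.$$
The triangle inequality in $L^2$ proves the last assertion with $\epsilon=s\lambda v$.

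Now assume (4.1). Then
$$|\mathbb E_{k,m}z^TT|\le C\lambda\|z\|_1+CD\|z\|\le C\sqrt s\lambda v.$$
Write $z=(u,\operatorname{vec}H)$, where we may symmetrize $H$. Up to a constant,
$$z^TT=\{u+H(\mu_k-\hat\mu_1)\}^T\bar U+\frac1{2m}\sum_jU_j^THU_j.$$
We have $\|H(\mu_k-\hat\mu_1)\|\le\|H\|_F\|\delta\|+\|H\|_1\|e_1\|_\infty\le C\sqrt s\lambda$. Lemma 1(i) now gives $\operatorname{sd}_{k,m}(z^TT)\le C\sqrt s\lambda v$. $\square$

### Proof of Lemma 3

*Proof.* By monotonicity and Lemma 1(ii), both $F_1(x)$ and $F_2(x)$ are at least $F_1(0)/2\ge c$. Since $\bar g_1\ge\bar g_2$, either $\bar g_1+x\ge0$ or $\bar g_2+x\le0$. The cases are symmetric, and we treat the first.

At size $m$, put $H=\Lambda\{m(g^*+x)\}$, $\bar H_m=\mathbb E_{1,m}H$ and $q_m=\mathbb E_{1,m}\{H(1-H)\}$. When $g^*\ge\mathbb E_{1,m}g^*$, we have $H\ge\pi_1$. Hence (5.1) gives $\bar H_m\ge c$. Also $\mathbb E(1-\bar H_M)\ge F_1(x)/C_m$. Thus
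$$\mathbb E\{\bar H_M(1-\bar H_M)\}\ge c.\tag{6.1}$$

We bound the variance of $H$ by the Maurey–Pisier interpolation (Pisier, 1986). Regard $g^*$ and $H$ as functions of a standard normal vector $Z$. Let $Z'$ be an independent copy, and put $Z_t=Z\cos t+Z'\sin t$. The function $V(t)=g^*(Z_t)-\mathbb E_{1,m}g^*$ is a trigonometric polynomial of degree at most two. Therefore
$$\mathbb E\sup_t|V'(t)|^2\le C\int_0^{2\pi}\mathbb EV(t)^2\,dt\le C\sigma^2.$$
For any $K>0$, outside an event of probability $C/K^2$, it follows that
$$|H(Z)-H(Z')|\le Km\sigma\int_0^{\pi/2}H(Z_t)\{1-H(Z_t)\}\,dt.$$
Each $Z_t$ is standard normal, and $\operatorname{Var}H\le\mathbb E|H(Z)-H(Z')|/2$. Consequently,
$$\bar H_m(1-\bar H_m)=q_m+\operatorname{Var}_{1,m}H\le(1+Km\sigma)q_m+C/K^2.$$
Choose $K$ large, average over $M$, and use (6.1). We obtain $\mathbb Eq_M\ge c/(1+m_0\sigma)$. The result follows from $\Psi'(x)\ge\pi_1\mathbb E(M^2q_M)/m_0$. $\square$

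### Proof of Lemma 4

*Proof.* Fix a class $k$. Its truncated sets are independent copies of one Gaussian vector in $\mathbb R^{mp}$. Put $\alpha=\operatorname{pr}_{k,m}(E_k)$ and $a=\max(\alpha,\tau)$. Let $S$ be the fraction of synthetic sets from one block that lie in $E_k$. Then $\mathbb ES=\alpha$.

Condition on two weight vectors $y,y'$ in (3.2). The two synthetic sets are the same affine function of standard normal vectors $Z,Z'$ with $\operatorname{Cov}(Z,Z')=\varrho I$, where
$$\varrho=y^Ty'=r^{-1}+(1-r^{-1})o^To'.$$
Gaussian hypercontractivity (Nelson, 1973) gives $\mathbb Ef(Z)f(Z')\le\|f\|_{L^{1+|\varrho|}}^2$. Both synthetic sets therefore lie in $E_k$ with probability at most
$$a^{2/(1+|\varrho|)}\le a^{2-2|\varrho|}\le a^2e^{2\ell|\varrho|}.$$

The variable $o^To'$ is distributed as one coordinate of a uniform unit vector in dimension $r-1$. Hence $\mathbb E\exp(t\,o^To')\le\exp\{t^2/(2r-2)\}$. Since $r-1\ge\ell^2$, we obtain $\mathbb Ee^{2\ell|\varrho|}\le2e^3$. Separating the diagonal terms of $S^2$ gives
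$$\mathbb ES^2\le\alpha\tau+2e^3a^2\le42a^2.$$

For large $C_2$, the assumption $\eta(u)\le1/2$ implies $n\ge8ur$. Each group then has at least $n/(16ur)$ independent blocks. By Chebyshev's inequality, its fraction is within $Ca\ell\sqrt{u/n}$ of $\alpha$ with probability at least $3/4$. By Hoeffding's inequality, the median of the $8u$ groups has this accuracy with probability at least $1-e^{-u}$.

Finally, $|\hat\pi_k/\pi_k-1|\le C\xi\le C\sqrt{u/n}$. Summing the errors over the two classes proves the lemma. $\square$

### Proof of Lemma 5

*Proof.* Rescale $g$ and $h$ so that $\varsigma=1$. Write $g=b_0+b^TZ+Z^TQZ$, with $Z$ standard normal. For some symmetric $H$,
$$Q=\Gamma_{k,m}^{1/2}(I\otimes H)\Gamma_{k,m}^{1/2}=B(K_m\otimes H)B^T,\qquad B=\Gamma_{k,m}^{1/2}(K_m^{-1/2}\otimes I).$$
By Condition 6, the singular values of $B$ are bounded above and below. The ordered singular values of $Q$ are therefore comparable to those of $K_m\otimes H$.

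Rotate $Z$ so that $Q=\operatorname{diag}(q_j)$, and put $a=\|Q\|_F$. Since $\kappa_{14}\ge c\kappa_1$, deleting any 13 terms from $\sum_jq_j^2$ leaves at least $ca^2$. The 14th elementary symmetric polynomial in the $q_j^2$ is thus at least $ca^{28}$. The characteristic function $\varphi$ of $g$ satisfies
$$\begin{aligned}|\varphi(t)|&=\prod_j(1+4t^2q_j^2)^{-1/4}\exp\Big\{-\frac{t^2b_j^2}{2(1+4t^2q_j^2)}\Big\}\\&\le C(1+|t|a)^{-7}\Big(1+\frac{|t|\|b\|}{1+|t|a}\Big)^{-7}\le C(1+|t|)^{-7},\end{aligned}$$
because $\|b\|^2+2a^2=1$. Fourier inversion gives the density bound.

Write $h=h_0+u^TZ+Z^TPZ-\operatorname{tr}P$ with $P$ symmetric, so that $\mathbb Eh^2=h_0^2+\|u\|^2+2\|P\|_F^2$. For any polynomial $f$, completing the square gives
$$\mathbb E\{f(Z)e^{itg}\}=\varphi(t)\,\mathbb Ef(SZ+y),$$
where $S=\operatorname{diag}\{(1-2itq_j)^{-1/2}\}$ and $y=itS^2b$. We have $\|S\|\le1$, $\|y\|\le|t|$ and $\|S^2-I\|_F\le2|t|$. In addition,
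$$\begin{aligned}h(SZ+y)={}&h_0+u^Ty+y^TPy+\operatorname{tr}\{P(S^2-I)\}\\&+(u+2Py)^TSZ+\{Z^TSPSZ-\operatorname{tr}(SPS)\}.\end{aligned}$$
Thus $\mathbb E|h(SZ+y)|^2\le C(1+|t|)^4\mathbb Eh^2$. It follows that
$$|\mathbb E(he^{itg})|\le C(\mathbb Eh^2)^{1/2}(1+|t|)^{-5},\qquad|\mathbb E(h^2e^{itg})|\le C\,\mathbb Eh^2\,(1+|t|)^{-3}.$$
These bounds are locally uniform in the coefficients of $g$. We may therefore differentiate the inversion formula
$$\operatorname{pr}(g\le0)=\frac12-\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(t)}t\,dt$$
twice under the integral. The second derivative in the direction $h$ is bounded by
$$C\,\mathbb Eh^2\int_0^\infty t(1+t)^{-3}dt\le C\,\mathbb Eh^2.\qquad\square$$
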